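\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cE{\mathbb{E}}
\def\sX{{\mathsf X}}
\def\sA{{\mathsf A}}
\def\sO{{\mathsf O}}
\def\sC{{\mathsf C}}
\def\sG{{\mathsf G}}
\def\sB{{\mathsf B}}
\def\cS{{\mathcal S}}
\def\cL{{\mathcal L}}
\def\cT{{\mathcal T}}
\def\cR{{\mathcal R}}
\def\cP{{\mathcal P}}
\def\cN{{\mathcal N}}
\def\tO{\widetilde{O}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\sloppy
\title{Finite Model Approximations for POMDPs with Gaussian Measurements: The Role of the Corank of the Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the size and the computational cost of finite models for discounted partially observed Markov decision processes (POMDPs) with $d+1$ hidden states and finitely many actions. The state is measured by a fixed sensor with additive Gaussian noise, possibly together with a discrete signal. If the sensor means span an affine space of dimension $k\ge1$, we call $r=d-k$ the corank. We show that the number of bits needed, in the worst case, to describe the optimal cost function within $\eps$ is $\eps^{-r/2+o(1)}$. We give a randomized algorithm that computes an $\eps$-optimal policy with $\eps^{-\max\{2,r/2\}-\alpha}$ real-number operations, for any $\alpha>0$, up to a factor polynomial in the effective horizon and in the numbers of actions and signals. No mixing or filter stability condition is imposed. For every sensor with $r\ge1$, the strong exponential time hypothesis rules out an exponent below $r/2$ when a binary signal is allowed, and below $(r-1)/2$ when it is not. In particular, with a discrete signal the upper and lower exponents agree for $r\ge4$.
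\end{abstract}

\section{Introduction}\label{sec:intro}

A POMDP with $d+1$ hidden states is equivalent to a fully observed problem, the belief-MDP, on a simplex of dimension $d$. The usual way to solve it with a guarantee is to replace the simplex by a finite set. The size of this set is a power of the inverse accuracy, and the power grows with $d$.

Saldi, Y\"uksel, and Linder \cite{SYL} proved that such finite models are asymptotically optimal under very weak hypotheses. Their proof uses the weak continuity of the belief kernel \cite{FKZ}, and a leading example is a measurement corrupted by additive noise with a continuous density. They also showed that a regular channel need not make the belief kernel strongly continuous, and pointed to this as an obstacle to rates of convergence. This raises a quantitative question. How much smaller can a finite model be, and how much faster can it be solved, because the measurement noise is smooth? We study this question for Gaussian noise and finite state spaces. It turns out that each dimension of the sensor removes exactly one dimension from the description of the optimal cost.

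Several lines of work are related to ours. (i) Error bounds for belief grids go back to \cite{Lov}. These bounds, and the recent ones in \cite{KY,DKY}, are linear in the mesh, which for a belief grid means order $\eps^{-d}$ points. Bounds for controllers with limited memory are given in \cite{KES}. (ii) Since the optimal cost is concave, classical results on convex approximation \cite{Dud,Bro} show that it can be described with order $\eps^{-d/2}$ bits. This bound does not use the channel. (iii) In \cite{EKM} the number of states is replaced by the rank of a linear representation of the process. This helps when the model has linear redundancy, which we do not assume. (iv) Observability of the channel permits quasipolynomial-time planning when the number of states is part of the input \cite{GMR}, and Gaussian emissions are treated from this viewpoint in \cite{LNSJ}. We fix the number of states and study the exponent of $1/\eps$. (v) Our algorithm draws on multilevel Monte Carlo methods for parametric integrals of smooth functions \cite{HS}, on the recursive use of levels in \cite{EHJK}, and on algorithms for approximating polytopes and their Minkowski sums \cite{AFM17,AFM18}. Our running time lower bound starts from the Subset Sum bound of \cite{ABHS}.

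\textbf{Contributions of the paper.} Fix a nonconstant Gaussian sensor of corank $r$ on a finite state space, and consider all discounted models with finitely many actions and discrete signals.
(i) We construct a finite model with $\eps^{-r/2}$ entries, up to logarithmic factors, that determines the optimal cost from every prior within $\eps$ (Theorem~\ref{thm:size}). No description has a smaller worst-case exponent (Theorem~\ref{thm:entropy}). Both statements are unconditional.
(ii) For every $\alpha>0$ we compute an $\eps$-optimal policy with $\eps^{-\max\{2,r/2\}-\alpha}$ operations of a randomized real-number machine, up to factors polynomial in the other parameters (Theorem~\ref{thm:alg}). The main step is an algorithm for the uniform approximation of the mean of a random concave function (Theorem~\ref{thm:mean}).
(iii) For each individual sensor with $r\ge1$, and with a binary signal, planning to an accuracy given in binary is NP-hard under Turing reductions, and an exponent below $r/2$ would refute the strong exponential time hypothesis (Theorem~\ref{thm:hard}). Without a signal we prove the same statements with $r-1$ in place of $r$, for $r\ge2$.

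Section~\ref{sec:model} describes the control model. Section~\ref{sec:reg} establishes two regularity properties of the belief-MDP, and Section~\ref{sec:finite} uses them to build the finite model. The algorithm is given in Section~\ref{sec:alg} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} discusses the cases that remain open.

\section{Partially Observed Markov Decision Processes}\label{sec:model}

The state space is $\sX=\{0,\ldots,d\}$. The action set $\sA$ and the signal set $\sO$ are finite. The dynamics are given by the matrices
\[
P_{a,o}(i,j)=\Pr\{x_{t+1}=j,\ o_{t+1}=o\mid x_t=i,\ a_t=a\},
\]
and the measurements by
\[
y_t=h(x_t)+w_t,\qquad t=0,1,\ldots,
\]
where the $w_t$ are independent standard Gaussian vectors. Any nonsingular noise covariance reduces to this case. A policy $\pi$ chooses $a_t$ as a function of $y_0,\ldots,y_t$ and $o_1,\ldots,o_t$. When $|\sO|=1$ we say that there is \emph{no signal}; this is the finite-state version of the additive noise model in \cite{SYL}.

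Given a cost $c:\sX\times\sA\to[0,1]$, a discount factor $\beta\in(0,1)$, and the law $\mu$ of $x_0$, let
\[
J(\pi,\mu)=\cE^\pi_\mu\sum_{t\ge0}\beta^tc(x_t,a_t),\qquad
J^*(\mu)=\inf_\pi J(\pi,\mu).
\]
We write $H=1/(1-\beta)$ and $c_a=c(\cdot,a)$.

\begin{assumption}\label{as}
The set $\sX$ and the sensor $h$ are fixed, and the affine hull of $h(\sX)$ has dimension $k\ge1$. In statements about algorithms, the coordinates of $h$ are algebraic numbers.
\end{assumption}

Assumption~\ref{as} is in force throughout. The \emph{corank} of the sensor is
\[
r=d-k,
\]
the number of independent affine relations among the means. After a translation and an orthogonal projection, which lose no information, we may suppose that $h(0)=0$ and that $h(\sX)$ spans $\R^k$.

\begin{example}
The scalar sensor $h(i)=i$ has corank $d-1$, although the law of a measurement determines the law of the state. The sensor $h(i)=(i,i^2,\ldots,i^k)$, with $k\le d$, has corank $d-k$.
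\end{example}

Let $z_t$ be the belief, that is, the conditional law of $x_t$ given the information available when $a_t$ is chosen. Let $V$ be the value function of the belief-MDP, so that $J^*(\mu)=\cE_\mu V(z_0)$. The cost of a fixed policy is linear in the initial law. Hence $J^*$ and $V$ are infima of linear functions with coefficients in $[0,H]$. We extend them to nonnegative row vectors by homogeneity. The optimality equation \cite{Her} reads
\begin{align}
V(z)&=\min_aQ(z,a),\nonumber\\
Q(z,a)&=z\cdot c_a+\beta\sum_oJ^*(zP_{a,o}).\label{eq:bellman}
\end{align}
We use the standard fact that a policy which is greedy for a Borel function within $e$ of $Q$ is $2He$-optimal from every prior.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ for the other usual vector norms, and $\|\cdot\|$ for the supremum norm of a function or of an array of functions. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the sensor.

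\section{Regularity Properties of Belief-MDPs}\label{sec:reg}

\subsection{Splitting a Measurement}

For $s\in\R^d$ put $s_0=0$ and $\sigma_i(s)=e^{s_i}/\sum_je^{s_j}$. For a positive vector $z$ put $\ell(z)=(\log(z_i/z_0))_{i=1}^d$. Let $G$ be the $d\times k$ matrix with rows $h(1),\ldots,h(d)$, and let $m_i=|h(i)|^2/2$. A measurement $y$ changes the belief $\sigma(s)$ to $\sigma(s+Gy-m)$. Thus the noise acts only along the range of $G$. If $r\ge1$, arbitrarily close priors can have mutually singular posterior laws.

Let $\varphi_v$ be the density of $N(0,vI)$ on $\R^k$. A measurement has the same law as the sum of two conditionally independent \emph{half measurements}, each with density $\varphi_{1/2}(\,\cdot-h(i)/2)$ in state $i$. Define
\begin{align*}
p(s,y)&=\sum_i\sigma_i(s)\varphi_{1/2}(y-h(i)/2),\\
(Sf)(s)&=\int p(s,y)f(s+Gy-m/2)\,dy .
\end{align*}
By Bayes' rule, $S$ is the belief transition operator of a half measurement. The function that we shall tabulate is
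\[
U=S(V\circ\sigma).
\]
It is the optimal cost when the first measurement is replaced by a half measurement, and $J^*\circ\sigma=SU$.

Choose a $d\times r$ matrix $E$ such that $[G\ E]$ is invertible, and define affine maps $\xi$ and $u$ by
\[
s-m/2=G\xi(s)+Eu(s).
\]
Let $L$ be larger than a suitable constant, and set
\begin{gather*}
\kappa=e^{-L},\qquad \Delta=L^{-1/2},\qquad R=C_1L,\\
\Gamma=\Delta\Z^k\cap[-R,R]^k .
\end{gather*}
Here $C_1$ is chosen so that $|s|_\infty\le L+2$ implies $|u(s)|_\infty<R$ and $|\xi(s)+h(i)/2|_\infty\le R-L$ for all $i$. Note that $|\Gamma|=O(L^{3k/2})$.

For an array $F=(F_\tau)_{\tau\in\Gamma}$ of functions on $[-R,R]^r$ and for $|s|_\infty\le L+2$, define
\begin{align*}
(\cL F)(s)&=\sum_{\tau\in\Gamma}w_\tau(s)F_\tau(u(s)),\\
w_\tau(s)&=\Delta^kp(s,\tau-\xi(s)).
\end{align*}
We identify $U$ with the array of its slices $U_\tau(u)=U(G\tau+Eu)$. The next lemma shows that these few functions of $r$ variables determine $J^*$ with exponential accuracy. Similar lattice sums of Gaussians appear in \cite{MS,Pei}.

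\begin{lemma}\label{lem:lattice}
If $|s|_\infty\le L+2$, then $\sum_\tau w_\tau(s)\le1+\kappa$ and
\[
|(\cL U)(s)-J^*(\sigma(s))|\le2\kappa H .
\]
\end{lemma}

\begin{proof}
For $v\ge1/4$ and $b\in\R^k$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\Bigl|\Delta^k\!\sum_{\tau\in\Delta\Z^k}\!\varphi_v(\tau-b)-1\Bigr|
\le\!\sum_{n\in\Z^k\setminus\{0\}}\!\!e^{-2\pi^2v|n|^2L}\le\kappa .
\end{equation}
With $v=1/2$ this proves the first claim. Bayes' rule and completion of the square give
\begin{align*}
&p(s,y')\,p(s+Gy'-m/2,\ y-y')\\
&\quad=\sum_i\sigma_i(s)\varphi_{1/2}(y'-h(i)/2)\varphi_{1/2}(y-y'-h(i)/2)\\
&\quad=\varphi_{1/4}(y'-y/2)\sum_i\sigma_i(s)\varphi_1(y-h(i)).
\end{align*}
Multiply by $\Delta^kV(\sigma(s+Gy-m))$, integrate over $y$, and sum over $y'=\tau-\xi(s)$ with $\tau\in\Delta\Z^k$. The left side becomes the sum defining $(\cL U)(s)$, extended to the whole lattice. By \eqref{eq:poisson}, the right side is within $\kappa H$ of $J^*(\sigma(s))$. Finally, every $\tau\notin\Gamma$ is at distance at least $L$ from each point $\xi(s)+h(i)/2$. These $\tau$ have total weight at most $\kappa$, and $0\le U\le H$.
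\end{proof}

For $z\ge0$ with $|z|_1\le1$, let $z^\kappa$ be obtained by adding $\kappa$ to each coordinate. Then $|\ell(z^\kappa)|_\infty\le L+1$, so we may define
\begin{align}
J_F(z)&=|z^\kappa|_1\,(\cL F)(\ell(z^\kappa)),\nonumber\\
Q_F(z,a)&=z\cdot c_a+\beta\sum_oJ_F(zP_{a,o}),\nonumber\\
v_F(s)&=\min_aQ_F(\sigma(s),a),\nonumber\\
(\cT F)_\tau(u)&=(Sv_F)(G\tau+Eu).\label{eq:T}
\end{align}
Since $J^*$ is homogeneous and $H$-Lipschitz for $|\cdot|_1$, Lemma~\ref{lem:lattice} gives
\begin{align}
|J_U(z)-J^*(z)|&\le C\kappa H,\label{eq:JU}\\
|J_F(z)-J_{F'}(z)|&\le(1+\kappa)|z^\kappa|_1\|F-F'\|.\label{eq:JF}
\end{align}
Put $\beta'=(1+\beta)/2$. If $\kappa|\sO|H$ is below a small constant, summing over $o$ yields
\begin{align}
\|\cT U-U\|&\le\|Q_U-Q\|\le C\kappa|\sO|H,\label{eq:cons}\\
\|\cT F-\cT F'\|&\le\|Q_F-Q_{F'}\|\le\beta'\|F-F'\|.\label{eq:contr}
\end{align}

\subsection{Semiconcavity}

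Write $q(u)=|u|^2/2$. On a convex domain, let $\cS(K)$ be the class of $K$-Lipschitz functions $f$ such that $|f|\le K$ and $f-Kq$ is concave. This class is closed under infima and averages. We also need two rules, which follow by mollifying and applying the chain rule or the product rule. In both, $C'$ depends only on $C$ and the dimensions.
\begin{itemize}
\item[(S1)] If $f\in\cS(K)$ and $\Phi$ maps into the interior of the domain of $f$, with first and second derivatives bounded by $C$, then $f\circ\Phi\in\cS(C'K)$.
\item[(S2)] If $f_j\in\cS(K)$, and the smooth functions $w_j\ge0$ satisfy $\sum_j(w_j+|\nabla w_j|+|\nabla^2w_j|)\le C$, then $\sum_jw_jf_j\in\cS(C'K)$.
\end{itemize}

\begin{lemma}\label{lem:semi}
(a) $U_\tau\in\cS(CH)$ for every $\tau$.

(b) Suppose $K\ge1$ and $F_\tau\in\cS(K)$ for every $\tau$. With $s=G\tau+Eu$, put
\[
f_\tau(\omega,u)=\sum_i\sigma_i(s)\,v_F\bigl(s+G(\omega+h(i)/2)-m/2\bigr).
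\]
Then $f_\tau(\omega,\cdot)\in\cS(CK)$ for every $\omega\in\R^k$, and $(\cT F)_\tau=\cE f_\tau(\omega,\cdot)$ for $\omega\sim N(0,I/2)$.
\end{lemma}

\begin{proof}
As an optimal cost, $U$ is an infimum of functions $s\mapsto b\cdot\sigma(s)$ with $b\in[0,H]^{d+1}$. The first two derivatives of $\sigma$ are bounded, which proves (a).

The weights $w_\tau$ satisfy the hypothesis of (S2), because the sums involved are dominated by Riemann sums, with mesh at most one, of a Gaussian times a polynomial. Hence $\cL F\in\cS(CK)$. Each component of $s\mapsto\ell((\sigma(s)P_{a,o})^\kappa)$ is a difference of two functions of the form
\[
\log\sum_ie^{s_i}\bigl(P_{a,o}(i,j)+\kappa\bigr).
\]
Their first and second partial derivatives are bounded by one, whatever the coefficients. The weights $|(\sigma(s)P_{a,o})^\kappa|_1$, $o\in\sO$, satisfy the hypothesis of (S2), since they are nonnegative combinations of the $\sigma_i$ whose coefficients have bounded sum. By (S1) and (S2), $Q_F(\sigma(\cdot),a)\in\cS(CK)$, and so $v_F\in\cS(CK)$. One more use of the two rules gives the claim about $f_\tau$. The formula for $\cT F$ is the definition of $S$.
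\end{proof}

\section{Finite Model Approximations}\label{sec:finite}

A slice may have kinks, so interpolating it on a grid of mesh $\sqrt\delta$ can produce an error of order $\sqrt\delta$. We therefore place the grid on the slopes. This is a functional form of Dudley's construction \cite{Dud}.

Let $\sC=[-1,1]^r$. For $M\ge1$ and $0<\delta<1/2$, let
\[
\sG=\sqrt\delta\,\Z^r\cap[-M-2,M+2]^r .
\]
For a bounded function $f$ on $\sC$ define
\begin{align}
f^\circ(v)&=\sup_{u\in\sC}\,[f(u)-q(u)-u\cdot v],\nonumber\\
(\Pi f)(u)&=q(u)+\min_{v\in\sG}\,[f^\circ(v)+u\cdot v].\label{eq:Pi}
\end{align}
We call $(f^\circ(v))_{v\in\sG}$ the \emph{table} of $f$. If $r=0$ it is a single number. An error of at most $e$ in each entry changes \eqref{eq:Pi} by at most $e$.

\begin{lemma}\label{lem:Pi}
We have $\|\Pi f-\Pi f'\|\le\|f-f'\|$. If $f$ is $M$-Lipschitz and $f-q/2$ is concave, then $0\le\Pi f-f\le r\delta/4$.
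\end{lemma}

\begin{proof}
The first claim and the inequality $\Pi f\ge f$ follow from the definition. At an interior point $u_0$ there is a vector $b$ with $|b|\le M$ such that
\[
f(u)\le f(u_0)+b\cdot(u-u_0)+|u-u_0|^2/4\quad\text{on }\sC.
\]
Choose $v\in\sG$ with $|b-u_0-v|^2\le r\delta/4$. The function $f(u)-q(u)-u\cdot v$ exceeds its value at $u_0$ by at most
\[
(b-u_0-v)\cdot(u-u_0)-|u-u_0|^2/4\le r\delta/4 .
\]
Hence $\Pi f(u_0)\le f(u_0)+r\delta/4$. Continuity extends this to the boundary.
\end{proof}

Put $K_*=C_2HR^2$. The \emph{normalized form} of a slice $F_\tau$ is the function $u\mapsto F_\tau(Ru)/K_*$ on $\sC$. By Lemma~\ref{lem:semi}(a), we can choose $C_2$ so that the normalized slices of $U$ lie in $\cS(1/2)$. For an array $F$, we define $\Pi F$ by normalizing each slice, applying \eqref{eq:Pi} with $M=1$, and undoing the normalization. Then $\Pi$ is nonexpansive on arrays, and
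\begin{equation}\label{eq:PiU}
\|\Pi U-U\|\le rK_*\delta/4 .
\end{equation}
Our \emph{finite model} is the collection of the tables of the normalized slices. It is indexed by $\Gamma\times\sG$.

\begin{theorem}\label{thm:size}
Let $0<\eps<1/2$. For every POMDP satisfying Assumption~\ref{as}, the function $J^*$ is determined within $\eps$, at all priors, by a finite model with
\[
O\bigl((H/\eps)^{r/2}\log^{r+3k/2}(H/\eps)\bigr)
\]
entries of $O(\log(H/\eps))$ bits each. The rule that reconstructs $J^*$ depends only on $h$, $\beta$, and $\eps$.
\end{theorem}

\begin{proof}
Take $L=\log(CH/\eps)$ and $\delta=c\eps/K_*$. The entries of the tables of $U$ are bounded by a constant. Round them to multiples of $\delta$, and let $F$ be the array they define. By \eqref{eq:JU}, \eqref{eq:JF}, and \eqref{eq:PiU}, we have $\|J_F-J^*\|\le\eps$. The number of entries is $|\Gamma||\sG|=O(L^{3k/2}\delta^{-r/2})$.
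\end{proof}

\begin{remark}
The finite model replaces the dynamic program. It is not a finite-memory controller: as in \cite{SYL}, the resulting policy is a function of the exact belief.
\end{remark}

\section{Computation of the Finite Model}\label{sec:alg}

We count operations of a real-number random access machine. Arithmetic operations, comparisons, square roots, exponentials, logarithms, and Gaussian samples have unit cost. An \emph{$\eta$-oracle} for a function is a deterministic routine that returns its value within $\eta$ at every point.

In this section we may suppose that $r\ge4$. Otherwise we append zero columns to $E$ and zero coordinates to $u(s)$, and replace $r$ by $4$. The estimates of Sections~\ref{sec:reg} and~\ref{sec:finite} remain valid.

\subsection{Conversions Between Tables and Oracles}

\begin{lemma}\label{lem:table}
Let $M$ be a constant, $K\ge1$, $f\in\cS(K)$ on $\sC$, and $\eta\ge\delta$. From an $\eta$-oracle for $f$, the table of $f$ can be computed with error $O(\eta\log^r(K/\delta))$, using $O(K^r\delta^{-r/2}\log^r(K/\delta))$ queries and operations.
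\end{lemma}

\begin{proof}
First consider a concave $O(K)$-Lipschitz function on an interval. Query the two trisection points and discard the outer third next to the smaller reported value. By concavity, this lowers the maximum by at most $2\eta$. After $O(\log(K/\delta))$ rounds we know the maximum within $O(\eta\log(K/\delta))$. Partial maxima of a concave function on a cube are concave and have the same Lipschitz bound. Nesting the search over the $r$ coordinates therefore evaluates
\[
\Theta(v')=\max_{u\in\sC}\,[f(u)-(K+1)q(u)-u\cdot v']
\]
within $O(\eta\log^r(K/\delta))$ using $O(\log^r(K/\delta))$ queries. We do this at every point of
\[
\sG'=\sqrt\delta\,\Z^r\cap[-M-K-3,M+K+3]^r .
\]

Now $Kq(u)=\max_w[u\cdot w-|w|^2/(2K)]$. Rounding the maximizer $w=Ku$ to the lattice loses at most $r\delta/8$. Hence, for $v\in\sG$, the entry $f^\circ(v)$ is within $r\delta/8$ of
\[
\max_{v'\in\sG'}\bigl[\Theta(v')-|v-v'|^2/(2K)\bigr].
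\]
This is a squared-distance transform on a product grid. All its values are computed exactly in $O(|\sG'|)$ operations by taking envelopes of parabolas, one coordinate at a time \cite{FH}.
\end{proof}

For the opposite conversion we use the polytope membership theorem of Arya, da Fonseca, and Mount \cite{AFM17}. Fix $D\ge3$ and $\alpha>0$, and let a polytope in $\R^D$ be given by $n$ halfspaces. Their theorem states that $O(n\log(1/\delta)+\delta^{-(D-1)/2-\alpha})$ operations suffice to build a data structure with query time $O(\log(1/\delta))$ that accepts all points of the polytope and rejects all points whose distance from it exceeds $\delta$ times its diameter.

\begin{lemma}\label{lem:oracle}
Fix $\alpha>0$. Let $f$ be the minimum of $n$ affine functions on $\sC$ with coefficients bounded by a constant. A $\delta$-oracle for $f$ with query time $O(\log^2(1/\delta))$ can be built in $O(n\log(1/\delta)+\delta^{-r/2-\alpha})$ operations.
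\end{lemma}

\begin{proof}
Apply the quoted theorem to the polytope $\{(u,y):u\in\sC,\ -C\le y\le f(u)\}$ in $\R^{r+1}$, with $C\ge\|f\|+1$. Its diameter is bounded, and a point with $y\ge f(u)+\delta/2$ is at distance at least $c\delta$ from it. Bisection in $y$ gives the oracle.
\end{proof}

\subsection{The Mean of a Random Concave Function}

By Lemma~\ref{lem:semi}, applying $\cT$ amounts to averaging random semiconcave functions. Sampling separately for each table entry would cost $\delta^{-r/2-2}$. The next theorem removes the extra factor. We write $\tO(\cdot)$ to hide powers of $\log(1/\delta)$. In this subsection, constants depend on $r$ and $\alpha$.

\begin{theorem}\label{thm:mean}
Fix $r\ge4$ and $\alpha>0$. Let $f(\omega,\cdot)$ be a random concave function on $\sC$ that is $1$-Lipschitz and bounded by $1$. Suppose $\omega$ can be sampled at constant cost and $f(\omega,\cdot)$ has a $\delta$-oracle with query cost $B\ge1$. For $0<\zeta<1/2$, one can build in
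\[
O\bigl(B\,\delta^{-r/2-\alpha}\log(1/\zeta)\bigr)
\]
operations a routine with query time $\tO(\log(1/\zeta))$ that, with probability at least $1-\zeta$, is an $\tO(\delta)$-oracle for $\cE f(\omega,\cdot)$.
\end{theorem}

\begin{proof}
We average in small batches and compress each average. The bias of a compression is again the mean of a random function, now with small variance, and we estimate it by the same method.

We may assume that $\delta$ is small. Fix a large integer $J$, and put $\delta_j=\delta^{j/J}$ for $j\ge0$ and $N=\lceil\delta_1^{-2}\rceil$.

\emph{Compression.} Let $g$ be concave, with bounded values and bounded Lipschitz constant, and let $1\le i\le J$. From a $\delta_i$-oracle for $g$, Lemmas~\ref{lem:Pi} and~\ref{lem:table} produce a minimum $\cR_ig$ of $O(\delta_i^{-r/2})$ affine functions with bounded coefficients such that
\begin{equation}\label{eq:round}
\|\cR_ig-(g-q)\|=\tO(\delta_i).
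\end{equation}
The function $\cR_ig$ is exactly concave, regardless of the errors of the oracle. It can therefore be compressed again at a finer accuracy.

\emph{Sources.} A \emph{source of level $j$} is a procedure that draws a pair $(g^+,g^-)$ of concave functions, with bounded values and Lipschitz constants, such that the \emph{output} $g^+-g^-$ has standard deviation $\tO(\delta_j)$ at every point. We build a tree of sources. The root has level $0$ and draws $(f(\omega,\cdot),0)$. At every other node, each of $g^\pm$ will be a sum of at most two minima of affine functions. Oracles for these functions are supplied by Lemma~\ref{lem:oracle}, and at the root by the hypothesis.

Consider a source of level $j<J$. Let $(\bar g^+,\bar g^-)$ be the average of $N$ independent draws. For $j<i\le J$, obtain $\delta_i$-oracles for $\bar g^\pm$ by averaging $\delta_i$-oracles for the draws, and put
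\[
D_i=\cR_i\bar g^+-\cR_i\bar g^- .
\]
The terms $q$ in \eqref{eq:round} cancel, so
\begin{equation}\label{eq:Di}
\|D_i-(\bar g^+-\bar g^-)\|=\tO(\delta_i).
\end{equation}
The children of the source are as follows.
\begin{itemize}
\item One child outputs $D_{j+1}$. By \eqref{eq:Di}, its standard deviation is $\tO(\delta_j/\sqrt N+\delta_{j+1})=\tO(\delta_{j+1})$. It has level $j+1$.
\item For each $i$ with $j<i<J$, one child outputs $D_{i+1}-D_i$, with both terms computed from the same $N$ draws. Its pair is
\[
(\cR_{i+1}\bar g^++\cR_i\bar g^-,\ \ \cR_{i+1}\bar g^-+\cR_i\bar g^+).
\]
By \eqref{eq:Di}, its output is bounded by $\tO(\delta_i)$. It has level $i$.
\end{itemize}
Each $D_i$ has the same law in all children that use it. The mean outputs of the children therefore add up to $\cE D_J$, which is within $\tO(\delta)$ of the mean output of the parent.

Levels increase strictly along each branch, so the depth and the degrees of the tree are at most $J$. In particular, the number of nodes and all bounds on values and Lipschitz constants depend only on $r$ and $J$. The leaves have level $J$. Let $Y$ be the sum of one output from each leaf. Then $Y$ has a bounded Lipschitz constant, and at every $u$,
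\[
|\cE Y(u)-\cE f(\omega,u)|=\tO(\delta),\qquad \operatorname{Var}Y(u)=\tO(\delta^2).
\]
By Chebyshev's inequality, the error at a given $u$ is $\tO(\delta)$ with probability at least $3/4$. Take the pointwise median of $O(\log(1/(\delta\zeta)))$ independent copies of $Y$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ it has error $\tO(\delta)$ on a $\delta$-net of $\sC$. The median has the same Lipschitz bound as $Y$, so the error is $\tO(\delta)$ on all of $\sC$. Applying Lemma~\ref{lem:oracle} to the terms of each copy gives the required routine.

\emph{Cost.} Put $\gamma=r/2+\alpha/2$, and let $t_i$ be the largest cost of one draw from a source of level at most $i$. A draw at level $j\ge1$ consists of $O(\delta_{j+1}^{-r/2})$ affine functions. A draw at level $i$ requires $N$ draws at a lower level, oracles for them at a cost of $\tO(\delta_{i+1}^{-\gamma})$ each, and $\tO(\delta_{i+1}^{-r/2})$ queries to their average at a cost of $\tO(NB)$ each. Hence
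\[
t_0=O(1),\qquad t_i\le Nt_{i-1}+\tO(NB\delta_{i+1}^{-\gamma}).
\]
Since $\gamma\ge2$, we have $N\le2\delta_1^{-\gamma}$. Induction gives $t_i=\tO(NB\delta_{i+1}^{-\gamma})$, and so
\[
t_J=\tO\bigl(B\,\delta^{-\gamma-(\gamma+2)/J}\bigr).
\]
Choosing $J$ with $(\gamma+2)/J<\alpha/2$ completes the proof.
\end{proof}

\subsection{Value Iteration}

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{as}, for each $\alpha>0$ there are a constant $C$ and a randomized real-number algorithm with the following property. Given $(P_{a,o})$, $c$, $\beta$, and $0<\eps<1/2$, it performs at most
\[
C\,|\sA||\sO|\bigl(H\log(3|\sO|)\bigr)^{C}\,\eps^{-\max\{2,r/2\}-\alpha}
\]
operations. With probability at least $2/3$ it returns an $\eps$-oracle for $J^*$ and a stationary belief policy that is $\eps$-optimal from every prior. An action of this policy is computed in $O(|\sA||\sO|\log^C(|\sO|H/\eps))$ operations.
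\end{theorem}

\begin{proof}
Let $\eta=\eps/(18H^2)$ and $L=\log(C|\sO|H/\eta)$, so that \eqref{eq:contr} holds and the right sides of \eqref{eq:JU} and \eqref{eq:cons} are at most $\eta$. Let $\delta=\eta/(K_*L^{C_3})$ for a large constant $C_3$. Note that $\log(1/\delta)=O(L)$.

Start with $F^0=0$. Suppose that $F^n$ is zero or is given by tables with bounded entries. Lemma~\ref{lem:oracle} supplies $\delta$-oracles for its normalized slices, and $F^n_\tau\in\cS(CK_*)$. By Lemma~\ref{lem:semi}(b), each normalized slice of $\cT F^n$ is the mean of a random function in $\cS(K)$, where $K=CR^2$. The formulas \eqref{eq:T} give a $\delta$-oracle for this random function with query cost $|\sA||\sO|L^{O(1)}$.

After subtracting $Kq$ and dividing by $CK$, Theorem~\ref{thm:mean} applies. It gives an oracle with error $\delta L^{O(1)}$ for each normalized slice of $\cT F^n$. Lemma~\ref{lem:table} then gives the tables of these slices with error $\delta L^{O(1)}$. Let $F^{n+1}$ be the array defined by the computed tables. For large $C_3$,
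\[
\|F^{n+1}-\Pi\cT F^n\|\le\eta,\qquad \|\Pi U-U\|\le\eta .
\]
Since $\Pi$ is nonexpansive, \eqref{eq:cons} and \eqref{eq:contr} imply
\begin{align*}
\|F^{n+1}-U\|&\le2\eta+\|\cT F^n-U\|\\
&\le3\eta+\beta'\|F^n-U\|.
\end{align*}
In particular $\|\cT F^n\|=O(H)$, so the new tables again have bounded entries. Thus the regularity constants do not grow with $n$.

After $n=O(HL)$ steps we have $\|F^n-U\|\le7H\eta$. Evaluating $Q_{F^n}$ with the oracles gives a Borel function within $9H\eta=\eps/(2H)$ of $Q$, and its greedy policy is $\eps$-optimal. By \eqref{eq:JU} and \eqref{eq:JF}, evaluating $J_{F^n}$ gives an $\eps$-oracle for $J^*$.

We use Theorem~\ref{thm:mean} a total of $n|\Gamma|$ times, with fresh samples and $\zeta=1/(3n|\Gamma|)$. If all uses succeed, the cost is $|\sA||\sO|(HL)^{O(1)}\eps^{-r/2-\alpha}$; we abort a run that exceeds this bound. Replacing $\alpha$ by $\alpha/2$ absorbs the powers of $\log(1/\eps)$. Finally, recall that $r$ was replaced by $\max\{r,4\}$.
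\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $r\ge1$, the discount factor is fixed, and constants may also depend on it. Both lower bounds use functions of the belief that the noise leaves unchanged. Let $\bar h$ be the average of $h(0),\ldots,h(d)$, and let
\[
\cP=\Bigl\{\lambda\in\R_+^{\sX}:\ \sum_i\lambda_i=1,\ \sum_i\lambda_ih(i)=\bar h\Bigr\}.
\]
This polytope contains the uniform vector, and so has dimension $r$. For $\lambda\in\cP$, the geometric mean $g_\lambda(z)=\prod_iz_i^{\lambda_i}$ is concave and homogeneous.

Let $\bar\cE$ denote expectation under the reference law for which the $y_t$ are independent with law $N(\bar h,I)$. Put $\nu_i=|h(i)-\bar h|^2/2$ and
\[
\Lambda_t(i)=\exp\Bigl((h(i)-\bar h)\cdot\sum_{l=0}^t(y_l-\bar h)-(t+1)\nu_i\Bigr).
\]
This is the likelihood ratio of $y_0,\ldots,y_t$ when the state stays at $i$. For $\lambda\in\cP$ the random terms cancel in the geometric mean:
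\begin{equation}\label{eq:inv}
g_\lambda(\Lambda_t)=e^{-(t+1)\lambda\cdot\nu}.
\end{equation}

\subsection{The Size of a Finite Model}

Let $\cN(\eps)$ be the least number of balls of radius $\eps$, in the supremum norm over priors, that cover the functions $J^*$ of all models with the given sensor and discount factor.

\begin{theorem}\label{thm:entropy}
If Assumption~\ref{as} holds and $r\ge1$, then $\log\cN(\eps)=\eps^{-r/2+o(1)}$ as $\eps\to0$. The same is true when only models with no signal are allowed.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:size}. For small $\theta>0$, let $\cP_\theta\subset\cP$ be a $\theta$-separated set with at least $c\theta^{-r}$ points. For $b\in\{0,1\}^{\cP_\theta}$ put
\[
f_b(z)=\min_{\lambda\in\cP_\theta}e^{\lambda\cdot\nu+|\lambda|^2+b_\lambda\theta^2/2}\,g_\lambda(z).
\]
For $\lambda'\in\cP_\theta$ consider the prior $\mu_i=e^{-2\lambda'_i}/Z$, where $Z$ is the normalizing constant. By homogeneity and \eqref{eq:inv},
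\begin{align*}
\cE_\mu f_b(z_0)&=\bar\cE f_b\bigl((\mu_i\Lambda_0(i))_i\bigr)\\
&=Z^{-1}e^{-|\lambda'|^2}\min_{\lambda\in\cP_\theta}e^{|\lambda-\lambda'|^2+b_\lambda\theta^2/2}\\
&=Z^{-1}e^{-|\lambda'|^2+b_{\lambda'}\theta^2/2}.
\end{align*}
Two different vectors $b$ thus give values that differ by at least $c\theta^2$ at one of these priors.

We now realize $f_b$ by a POMDP. Let $K=C\sqrt{\log(1/\theta)}$. Under each of the priors above, $z_0$ lies in the set $\mathsf Z$ of beliefs with all coordinates at least $e^{-K}$, except with probability $\theta^3$. Take the tangent planes of the functions in the definition of $f_b$ at the points of a fine finite subset of $\mathsf Z$ containing the uniform belief. They are linear functions with coefficients in $[0,Ce^K]$. Their minimum is bounded by $C$ on the simplex and is within $\theta^3$ of $f_b$ on $\mathsf Z$.

Use these planes as cost vectors. Add one action with cost $C'e^K1_{\{x\ne0\}}$, where $C'$ is large enough that this action is never best on $\mathsf Z$. Let every action send the state to $0$, where the added action is free. Then $V(z)=\min_az\cdot c_a$, so $J^*(\mu)$ is within $C\theta^3$ of $\cE_\mu f_b(z_0)$ at our priors. Dividing the costs by $C'e^K$ puts them in $[0,1]$. We obtain at least $2^{c\theta^{-r}}$ functions $J^*$ at mutual distance at least $c\theta^2e^{-K}=\theta^{2+o(1)}$.
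\end{proof}

\subsection{A POMDP That Adds Vectors}

We next construct a model in which the controller can compute an $r$-dimensional sum exactly, in spite of the noise.

Choose affinely independent vertices $\lambda^0,\ldots,\lambda^r$ of $\cP$, and write $g_j=g_{\lambda^j}$. Let $I_j$ be the support of $\lambda^j$. Because $\lambda^j$ is a vertex, the points $h(i)$, $i\in I_j$, are affinely independent. Since $k\ge1$, there is a state $*$ with $h(*)\ne\bar h$. Put $\gamma_j=1-\lambda^j_*>0$ and $\gamma=\min_j\gamma_j$.

The $\lambda^j$ are linearly independent. They satisfy $\sum_i\lambda_i(h(i)-\bar h)=0$, and the unit vector at $*$ does not. Hence there is a linear map $b\mapsto b^\sharp$ from $\R^r$ to $\R^\sX$ such that
\[
b^\sharp_*=0,\qquad \lambda^j\cdot b^\sharp=b_j\quad(0\le j\le r),
\]
where $b_0\coloneqq-(b_1+\cdots+b_r)$.

Let $n\ge1$, and let $K\ge C_4n^2$ be an integer, with $C_4$ large. For $v\in K^{-1}\Z^{I_j}$, the tangent plane of $g_j$ at $e^v$ is
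\[
T_{j,v}(z)=\sum_{i\in I_j}\lambda^j_i\,e^{\lambda^j\cdot v-v_i}z_i .
\]
It does not change when a constant is added to $v$, so we fix $i_j\in I_j$ and require $v_{i_j}=0$. For positive $z$ write
\[
\min_vT_{j,v}(z)=g_j(z)\,\psi_j(z).
\]
We have $T_{j,v}(z)/g_j(z)=\sum_i\lambda^j_ie^{t_i}$, where
\[
t_i=\log z_i-v_i-\lambda^j\cdot(\log z-v),\qquad \lambda^j\cdot t=0 .
\]
It follows that $1\le\psi_j\le2$, and that $\psi_j$ is a function of the log-ratios $\log(z_i/z_{i_j})$, $i\in I_j\setminus\{i_j\}$, with period $1/K$ in each. Let $\bar\psi_j\in[1,2]$ be its mean over a period. At a minimizing $v$ we have $\lambda^j_ie^{t_i}\le2$ for all $i$. Together with $\lambda^j\cdot t=0$ this bounds $t$, and so
\begin{equation}\label{eq:vbound}
|v|_\infty\le2|\log z|_\infty+C .
\end{equation}

Let $\sB\subset[-1,1]^r$ be finite and nonempty, and let $a_0,\ldots,a_r\in[0,1]$ be weights with $\max_ja_j\ge1/2$. The model has the uniform prior $\mu$ and two signals, \emph{continue} and \emph{halt}. On \emph{continue} the state is unchanged. On \emph{halt} it jumps to a fixed state different from $*$. There are two kinds of actions.
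\begin{itemize}
\item A \emph{move} $b\in\sB$ costs $1_{\{x=*\}}$. In state $i$ it gives \emph{continue} with probability $p_b(i)$, where $p_b(*)=1$ and $p_b(i)=e^{-K+b^\sharp_i}$ for $i\ne*$.
\item A \emph{stop} $(v^0,\ldots,v^r)$, with $|v^j|_\infty\le C_5nK$, always gives \emph{halt}. Its cost vector is the coefficient vector of $\sum_ja_jW_jT_{j,v^j}$, where
\[
W_j=\exp\bigl(nK\gamma_j+(n+1)\lambda^j\cdot\nu-\gamma K/2\bigr).
\]
\end{itemize}
Here $C_5$ is a sufficiently large constant, independent of $C_4$. There are $|\sB|+(nK)^{O(1)}$ actions. The costs lie in $[0,e^{CnK}]$ and will be rescaled later. Define
\[
\Phi=\min_{b^0,\ldots,b^{n-1}\in\sB}\ \sum_{j=0}^ra_j\bar\psi_j\exp\Bigl(\sum_{t<n}b^t_j\Bigr).
\]

\begin{lemma}\label{lem:gadget}
In this model,
\[
\Bigl|(d+1)J^*(\mu)-\sum_{t<n}\beta^t-\beta^ne^{-\gamma K/2}\Phi\Bigr|\le e^{CnK-cK^2/n}.
\]
\end{lemma}

\begin{proof}
After the first \emph{halt}, moves are free forever, so only the cost up to that time matters. As long as all signals are \emph{continue}, a policy chooses moves $b^t$ and a stopping time $\vartheta\le\infty$, adapted to the measurements. Put
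\[
Z_t(i)=\Lambda_t(i)\prod_{l<t}p_{b^l}(i).
\]
By a change of measure, $d+1$ times the cost of the policy is the $\bar\cE$-expectation of
\begin{equation}\label{eq:path}
\sum_{t<\vartheta}\beta^t\Lambda_t(*)+1_{\{\vartheta<\infty\}}\beta^\vartheta\sum_ja_jW_jT_{j,v^j}(Z_\vartheta).
\end{equation}
If the policy stops before time $n$, extend its sequence of moves by a fixed element of $\sB$, so that $Z_n$ is always defined. Any stop at time $t$ costs at least
\[
A_t\coloneqq\sum_ja_jW_jg_j(Z_t)\psi_j(Z_t).
\]
By \eqref{eq:inv},
\[
\log g_j(Z_t)=-tK\gamma_j-(t+1)\lambda^j\cdot\nu+\sum_{l<t}b^l_j .
\]
Hence, for all values of the measurements,
\begin{align}
A_t&\ge e^{\gamma K/2-Cn}\qquad(t<n),\label{eq:early}\\
A_n&=e^{-\gamma K/2}\sum_ja_j\psi_j(Z_n)\exp\Bigl(\sum_{t<n}b^t_j\Bigr)\nonumber\\
&\le e^{-\gamma K/2+Cn}.\label{eq:ontime}
\end{align}

Condition on $y_0,\ldots,y_{n-1}$, which determine all $n$ moves. The log-ratios of $Z_n$ on $I_j$ are then Gaussian with a fixed covariance, which is nonsingular because the means on $I_j$ are affinely independent. By Poisson summation, their law modulo $1/K$ is uniform up to a relative error $Ce^{-cK^2}$. Therefore
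\begin{equation}\label{eq:ripple}
\bigl|\bar\cE[\psi_j(Z_n)\mid y_0,\ldots,y_{n-1}]-\bar\psi_j\bigr|\le Ce^{-cK^2}.
\end{equation}
(If $|I_j|=1$, then $\psi_j=1$.) Put $\Xi=\sum_{t<n}\beta^t\Lambda_t(*)+\beta^nA_n$. Since $\bar\cE\Lambda_t(*)=1$, \eqref{eq:ontime} and \eqref{eq:ripple} show that
\begin{equation}\label{eq:Xi}
\bar\cE\,\Xi\ge\sum_{t<n}\beta^t+\beta^ne^{-\gamma K/2}\Phi-e^{Cn-cK^2}
\end{equation}
for every policy. For a fixed sequence of moves attaining $\Phi$, the reverse inequality holds with the sign of the error term changed.

Let $\Omega$ be the event that $|\log\Lambda_t(i)|\le\gamma K/4$ for all $t\le n$ and all $i$. Its complement has reference probability at most $e^{-cK^2/n}$. Also $\bar\cE\Lambda_t(i)^2\le e^{Cn}$ for $t\le n$.

On $\Omega$, the quantity \eqref{eq:path} is at least $\Xi$. This is clear if $\vartheta=n$. If $\vartheta<n$, it follows from \eqref{eq:early} and $\Xi\le ne^{\gamma K/4}+1$. If $\vartheta>n$, it follows from $\Lambda_n(*)\ge e^{-\gamma K/4}\ge A_n$. By the Cauchy--Schwarz inequality, $\bar\cE[\Xi1_{\Omega^c}]\le e^{Cn-cK^2/n}$. With \eqref{eq:Xi}, this proves the lower bound on $J^*(\mu)$.

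For the upper bound, play a sequence attaining $\Phi$ and then the best available stop. On $\Omega$ we have $|\log Z_n|_\infty\le CnK$. By \eqref{eq:vbound}, the minimizing tangent planes are available, so \eqref{eq:path} equals $\Xi$. Off $\Omega$, comparison with the stop $v^0=\cdots=v^r=0$ bounds the excess over $\Xi$ by $e^{CnK}\sum_i\Lambda_n(i)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{The Running Time}

The \emph{planning problem} is to compute $J^*(\mu)$ within $\eps$, given $\eps$ and a model and prior with rational data of total length $\mathsf n$. The sensor and a rational discount factor are fixed.

The strong exponential time hypothesis (SETH) states that for each $\alpha>0$ there is a clause width for which satisfiability on $N$ variables has no bounded-error algorithm with running time $O(2^{(1-\alpha)N})$. We use the main theorem of \cite{ABHS}: under SETH, for each $\alpha>0$ there is $\alpha'>0$ such that Subset Sum with $N$ positive integers and target $T$ cannot be solved in time $O(T^{1-\alpha}2^{\alpha'N})$.

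\begin{theorem}\label{thm:hard}
Let Assumption~\ref{as} hold with $r\ge1$, and consider models with $|\sO|=2$.
\begin{itemize}
\item[(a)] Under SETH, there is no $\alpha>0$ for which the planning problem can be solved in time $\mathsf n^{O(1)}\eps^{-r/2+\alpha}$.
\item[(b)] With $\eps$ written in binary, the planning problem is NP-hard under polynomial-time Turing reductions.
\end{itemize}
If $r\ge2$, both statements hold for models with no signal, with $r-1$ in place of $r$.
\end{theorem}

\begin{proof}
\emph{Step 1: detecting a zero sum.} Let $B\ge2$ be an integer and $\sB\subset B^{-1}\Z^r\cap[-1,1]^r$. We show how to decide whether some $n$ elements of $\sB$, with repetitions allowed, sum to zero.

Fix a small constant $c_0>0$. Take $K=\lceil C_6(n^2+\sqrt{n\log B})\rceil$ with $C_6$ large, and divide the costs in Lemma~\ref{lem:gadget} by $e^{CnK}$ so that they lie in $[0,1]$. By that lemma, solving the planning problem with
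\begin{equation}\label{eq:epsB}
\eps=B^{-2}e^{-O(nK)}
\end{equation}
determines $\Phi$ within $c_0B^{-2}$. The optimal cost is Lipschitz in the entries of the data, with a constant independent of the number of actions. We may therefore round the data to rationals with $O(\log(1/\eps))$ bits.

We first make $r+1$ calibration calls, with the same $n$ and $K$, with $\{0\}$ as the set of moves, and with a unit vector as the weight vector. In the $j$th call $\Phi=\bar\psi_j$. Clip the resulting estimate to $[1,2]$ and let $a_j$ be its reciprocal. Then $|a_j\bar\psi_j-1|\le c_0B^{-2}$. We make one more call with these weights and the set $\sB$.

The sums $s_j=\sum_{t<n}b^t_j$ lie in $B^{-1}\Z$ and satisfy $\sum_{j=0}^rs_j=0$. Hence
\[
\sum_{j=0}^re^{s_j}=r+1+\sum_{j=0}^r(e^{s_j}-1-s_j).
\]
This equals $r+1$ if all $s_j$ vanish, and is at least $r+1+B^{-2}/3$ otherwise. For small $c_0$, the last call distinguishes the two cases.

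\emph{Step 2: reduction from Subset Sum.} Consider $N$ positive integers, each at most the target $T$. Write them as vectors of $r$ digits in base $D=\lceil(T+1)^{1/r}\rceil$. Guessing the carries gives at most $(N+1)^{r-1}$ vectors $t\in\Z^r$, with $|t|_\infty\le(N+1)D$, such that a subset sums to $T$ if and only if its digit vectors sum to one of them. We treat each $t$ separately.

Split the integers into $n$ groups, numbered $0,\ldots,n-1$, of size at most $\lceil N/n\rceil$. Put $W=2(n+1)(N+1)D$, and let $e_1$ be the first unit vector. For each group $l$ and each subset of that group, form the vector
\[
x=(\text{sum of its digit vectors})+W(n+1)^le_1 .
\]
Put $t'=t+W\sum_{l<n}(n+1)^le_1$. By the choice of $W$ and the uniqueness of expansions in base $n+1$, a list of $n$ such vectors sums to $t'$ exactly when it uses each group once and the chosen digit vectors sum to $t$. Let $\sB$ consist of the vectors $(nx-t')/B$, where the integer $B=(n+1)^{n+O(1)}(N+1)D$ is large enough to put them in $[-1,1]^r$. Then $|\sB|\le n2^{\lceil N/n\rceil}$, and Step~1 decides whether such a list exists.

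\emph{Step 3: parameters.} With $n=N$, the quantities $|\sB|$, $K$, and $\log(1/\eps)$ are polynomial in the length of the Subset Sum instance. This proves (b).

For (a), suppose that an algorithm with running time $\mathsf n^{C}\eps^{-r/2+\alpha}$ exists. We may assume that $\alpha<r/2$, and reduce its error probability by repetition. Take $n$ constant. Then $B=O(NT^{1/r})$ and $K=O(\sqrt{\log B})$, so \eqref{eq:epsB} gives $\eps=B^{-2-o(1)}$. Also $\mathsf n\le2^{N/n}(\log B)^{O(1)}$. Subset Sum is therefore solved in time
\[
N^{O(1)}\,2^{C'N/n}\,T^{1-2\alpha/r+o(1)}=O\bigl(T^{1-\alpha/r}2^{(C'+1)N/n}\bigr),
\]
where $C'$ does not depend on $n$. Since $n$ can be arbitrarily large, this contradicts the theorem of \cite{ABHS}.

\emph{Step 4: no signal.} Let $r\ge2$. Remove a state whose mean lies in the affine hull of the other means. The remaining sensor has the same $k$ and has corank $r-1$. Carry out the construction on the remaining states, and replace \emph{halt} by a transition to the removed state, which is made absorbing and free under every action. Decisions made after absorption have no effect, so \eqref{eq:path} and the rest of the proof are unchanged.
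\end{proof}

\begin{remark}
The reductions here and in \cite{ABHS} are ordinary discrete reductions. Theorem~\ref{thm:hard}(a) thus holds for standard machines under the usual hypothesis, and for the machines of Section~\ref{sec:alg} under the same hypothesis for those machines. Theorem~\ref{thm:alg} counts real-number operations, as does the result of \cite{AFM17} on which it relies. We have not carried out a bit-level analysis of it.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

For a finite state space and a Gaussian sensor, the $k$ directions in which the noise moves the belief cost only logarithmic factors in the size of a finite model. Each of the other $r$ directions costs a factor $\eps^{-1/2}$, and this is unavoidable for every sensor. When $r\ge4$ and a discrete signal is allowed, the same exponent $r/2$ governs the running time, under SETH for the machine model used.

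Two gaps in the running time remain. For $r\le3$ our algorithm has exponent $2$, while the lower bound is $r/2$. For $r\ge4$ and no signal, the exponent lies between $(r-1)/2$ and $r/2$. The constants in our bounds grow rapidly with the number of states, and we make no claim of practical efficiency. Both the splitting of a measurement and the identity \eqref{eq:inv} use the form of the Gaussian density, so other noise laws require a separate analysis.

\end{document}
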